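# MATCHING SAMPLE COMPLEXITY BOUNDS FOR MULTI-AGENT ROBUST Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-agent robust Q-learning (MARQ) lets networked agents with private rewards estimate the optimal robust Q-function from one trajectory, under $R$-contamination of the transition kernel. In this paper, we determine its sample complexity up to logarithmic factors. The complexity is a sum of three terms, caused by sampling noise, disagreement between agents, and slow mixing. Our upper bound holds for every network that reaches consensus and for the full range of accuracies. For fixed $R>0$, it lowers the known horizon dependence of MARQ from $(1-\gamma)^{-5}$ to $(1-\gamma)^{-3}$. When the minimum visitation probability is polynomially small, we show that no deterministic step-size sequence improves any of the three terms. Finally, postponing the robust correction to the last step divides all three terms by $1+\gamma R/(1-\gamma)$, at no cost in memory or communication.

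***Index Terms*—** Robust Markov decision process, decentralized Q-learning, finite-time analysis, sample complexity, lower bound

## 1. INTRODUCTION

Cooperating agents often learn in one environment and act in a slightly different one. Robust Markov decision processes (MDPs) [2, 3] model this mismatch by an uncertainty set of transition kernels. Wang, Wang, Zhou, Velasquez and Zou [1] proposed MARQ for agents that have no coordinator and see only their own rewards. Let $H=1/(1-\gamma)$, and let $\mu$ be the smallest stationary probability of a state-action pair. Their main theorem gives accuracy $\epsilon$ after $\tilde O(H^5/(\mu\epsilon^2)+Ht_{\rm mix}/\mu)$ steps plus a consensus time. It requires $\epsilon$ to be below a threshold proportional to $(1-\lambda)/\sqrt N$, where $1-\lambda$ is the spectral gap of the network of $N$ agents.

That analysis builds on [4, 5]. For non-robust single-agent Q-learning, the exponent 5 was lowered to 4 in [6], with lower bounds for particular families of step sizes. Hitting-time bounds appear in [7], where the matching lower bound concerns a constant step size. We claim no novelty for our upper bound in that special case ($N=1$, $R=0$). For one agent and total variation balls of radius $\sigma$, Jiao and Li [8] obtain $\tilde O(H^3\min\{H,1/\sigma\}/(\mu\epsilon^2)+Ht_{\rm mix}/\mu)$ with a staged algorithm. They expect its factor $H$ over the minimax rate [9] to be unavoidable. Decentralized Q-learning with private rewards goes back to [10]. The non-robust bound of [11] involves the terms $t_{\rm mix}H^6/(\mu^4\epsilon^2)$ and $\sqrt{|\mathcal S||\mathcal A|}H^4/((1-\lambda)\mu^3\epsilon)$. The works [12, 13] study a different model, in which agents draw their own samples.

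We make three contributions. Put $h=1/(1-\gamma+\gamma R)$. Let $q$ bound the probability of each joint action under the behavior policy, and let $\tau=O(\log(2N)/(1-\lambda))$ be the consensus time defined in Section 3. First, we show that MARQ, unchanged, needs only $\tilde O(T^\star)$ steps, where

$$
T^\star=\frac1\mu\left(\frac{H^3h}{\epsilon^2}+\frac{q\,\tau H^2}{\epsilon}+\frac{q\,t_{\rm mix}H}{h}\right). \tag{1}
$$

Second, we show that for small $\mu$ it needs $\Omega(T^\star)$ steps under every deterministic step-size sequence. To our knowledge, this is the first tight characterization for robust Q-learning, and the first for decentralized Q-learning with private rewards. Third, we show that a small modification needs only $\tilde O(T^\star h/H)$ steps.

## 2. PROBLEM MODEL

We use the model of [1], with rewards normalized to $[0,1]$. There are $N$ agents, a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\prod_i\mathcal A^{(i)}$. Write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. States and joint actions are public. Only agent $i$ sees the reward $r^{(i)}(z)$, and $\bar r=\frac1N\sum_ir^{(i)}$.

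The nominal kernel $P$ is unknown. The uncertainty set at $z$ is $\{(1-R)P_z+Rp:p\in\Delta(\mathcal S)\}$. With $\beta=\gamma(1-R)$, the optimal robust Q-function is the unique solution of [1, 2, 3]

$$
Q^*(z)=\bar r(z)+\beta P_zV^*+\gamma R\min_sV^*(s),\qquad V^*(s)=\max_aQ^*(s,a). \tag{2}
$$

Fix a deterministic policy $\pi^*$ that is greedy for $Q^*$. Note that $1/h=1-\beta=1/H+\gamma R$, so $1\le h\le H$.

The data form one trajectory $z_t=(s_t,a_t)$, with $a_t\sim\pi_b(\cdot|s_t)$ and $s_{t+1}\sim P_{z_t}$. Let $\mathcal F_t=\sigma(z_0,\dots,z_t)$. We write $\|\cdot\|$ for the maximum norm, $\mathrm{sp}(f)=\max f-\min f$, and $\mathrm{Var}_z(f)$ for the variance of $f$ under $P_z$.

## 3. FINITE-TIME ANALYSIS OF MULTI-AGENT ROBUST Q-LEARNING

This section recalls the algorithm and proves the upper bound.

**Algorithm 1** (MARQ [1]). For $t=0,\dots,T-1$, every agent $i$ does the following.

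1. Set $V_t^{(i)}(s)=\max_aQ_t^{(i)}(s,a)$.
2. Form the target $y_t^{(i)}=r^{(i)}(z_t)+\beta V_t^{(i)}(s_{t+1})+\gamma R\min_sV_t^{(i)}(s)$.
3. Replace the entry at $z_t$ by $(1-\alpha_t)Q_t^{(i)}(z_t)+\alpha_ty_t^{(i)}$, and call the new table $\tilde Q^{(i)}$.
4. Set $Q_{t+1}^{(i)}=\sum_jG_{ij}\tilde Q^{(j)}$.

For a stochastic matrix $M$, let $d(M)$ be the largest total variation distance between two rows. Then $\mathrm{sp}(Mx)\le d(M)\,\mathrm{sp}(x)$.

**Assumption 1.** *The matrix $G$ is doubly stochastic, and $\sum_{k\ge1}d(G^k)\le\tau$.*

Let $J=\mathbf 1\mathbf 1^\top/N$. If $\lambda=\|G-J\|_2<1$, then $d(G^k)\le\min\{1,\sqrt N\lambda^k\}$. So one may take $\tau=(1+\frac12\log N)/(1-\lambda)$.

**Assumption 2.** *The chain $(z_t)$ is irreducible and aperiodic, and its stationary probabilities are at least $\mu$. From any start, its law after $t_{\rm mix}\ge1$ steps is within $1/4$ of stationarity in total variation. Also, $\pi_b(a|s)\le q\le1$ for all $(s,a)$.*

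Since $q=1$ is allowed, these assumptions add nothing to those of [1].

**Theorem 1** (Finite-time Error Bound)**.** *Let Assumptions 1 and 2 hold, $0<\epsilon\le H$ and $0<\delta<1$. Put $L=\log(12|\mathcal Z|T^2/\delta)$. Run Algorithm 1 from zero tables with*

$$
\alpha_t=\alpha=2^{-8}\min\left\{\frac{\epsilon^2}{H^2hL},\ \frac{\epsilon}{q\tau H}\right\}. \tag{3}
$$

*There is a universal constant $c_0$ such that $\max_i\|Q_T^{(i)}-Q^*\|\le3\epsilon$ with probability at least $1-\delta$ whenever*

$$
T\ge\frac{c_0}{\mu}\left(\frac{H^3hL}{\epsilon^2}+\frac{q\tau H^2}{\epsilon}+\frac{q\,t_{\rm mix}HL}{h}\right)\log\frac{2H}{\epsilon}. \tag{4}
$$

*For arbitrary initial tables with entries in $[0,H]$, the same holds with the third term multiplied by $h$.*

On the accuracy range of [1, Theorem 3], one can take $\tau=O(H^2L/\epsilon)$. The first two terms of (4) then improve that theorem's leading term by a factor of order at least $H$. For fixed $R>0$ and small $\epsilon$, the factor is of order $H^2$.

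If every agent chooses uniformly among two or more actions, then $q\le2^{-N}$. The network then has no effect on the order of (4) unless $\tau$ is exponential in $N$.

**Corollary 1** (Postponed Correction)**.** *Run Algorithm 1 from zero with $(\gamma,R)$ replaced by $(\beta,0)$. Let agent $i$ output $Q_T^{(i)}+\gamma RH\min_sV_T^{(i)}(s)$. With a suitable constant step size, $\tilde O(T^\star h/H)$ steps give error at most $3\epsilon$ with probability at least $1-\delta$.*

*Proof.* Let $Q_\beta,V_\beta$ be the optimal nominal values at discount $\beta$. Substitution in (2) gives $Q^*=Q_\beta+\gamma RH\min V_\beta$. This reduction to a smaller discount is known [14, Proposition F.1]. The correction multiplies errors by at most $1+\gamma RH=H/h$. Apply Theorem 1 to $(\beta,0)$ with accuracy $\epsilon h/H$. □

For fixed $R>0$, the leading term in Corollary 1 is $H^2/(\mu\epsilon^2)$.

The proof of Theorem 1 shows that a run started at $Q^*$ stays close to it, and that the initial tables are forgotten. It uses order comparisons in the tradition of [15, 16]. The quadratic barrier in Lemma 2 plays the role of the total variance bound of [17].

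Given a starting time $t_0$, a pair $z$ and a time $t$, let $u_1<\dots<u_n$ be the visits to $z$ in $[t_0,t)$. Put $w_0=(1-\alpha)^n$ and $w_k=\alpha(1-\alpha)^{n-k}$. These weights sum to one. Sums over $k$ below run from $1$ to $n$.

**Lemma 1.** *Fix $t_0$. Let $f_t:\mathcal S\to\mathbb R$ be $\mathcal F_t$-measurable with $\mathrm{sp}(f_t)\le1/\theta$. With probability at least $1-|\mathcal Z|Te^{-L}$, for all $z$ and $t\le T$,*

$$
\sum_kw_kf_{u_k}(s_{u_k+1})\le\sum_kw_k\big(P_zf_{u_k}+\theta\,\mathrm{Var}_z(f_{u_k})\big)+\frac{\alpha L}{\theta}.
$$

*Proof.* Fix $z$ and $n\le T$. The visit times are stopping times. Put $\xi_k=f_{u_k}(s_{u_k+1})-P_zf_{u_k}$ and $\eta_k=\theta w_k/\alpha\le\theta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E\big[\exp\big(\eta_k\xi_k-\theta\eta_k\mathrm{Var}_z(f_{u_k})\big)\,\big|\,\mathcal F_{u_k}\big]\le1 .
$$

Apply Markov's inequality to the product over $k$, and take a union bound over $z$ and $n$. □

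The *fixed-policy run* is Algorithm 1 with $V_t^{(i)}(s)=Q_t^{(i)}(s,\pi^*(s))$ in line 1. In both runs, each step preserves the entrywise order and keeps the entries in $[0,H]$. From the same initial tables, the fixed-policy run stays below the ordinary run.

**Lemma 2** (Stability)**.** *Start all agents at $Q^*$. With probability at least $1-3|\mathcal Z|Te^{-L}$, both runs satisfy $\|Q_t^{(i)}-Q^*\|\le2\epsilon$ for all $i$ and $t\le T$.*

*Proof.* Take $t_0=0$. We first bound the disagreement. Each event $\{z_u=z\}$ has conditional probability at most $q$ given the past. Hence the exponential of $\sum_{u<t}\mathbf 1\{z_u=z\}d(G^{t-u})$ has mean at most $e^{2q\tau}$. Except with probability $|\mathcal Z|Te^{-L}$, all these sums are at most $2q\tau+L$.

View $Q_t(z)$ as a vector over agents, and let $D_t=\max_z\mathrm{sp}(Q_t(z))$. We have

$$
Q_t(z)=w_0Q^*(z)\mathbf 1+\sum_kw_kG^{t-u_k}y_{u_k},\qquad \mathrm{sp}(y_u)\le1+D_u. \tag{5}
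$$

Thus $D_t\le\alpha(2q\tau+L)(1+\max_{u<t}D_u)$. By (3) and induction, $D_t\le\epsilon/(8H)$.

We next build the barrier. Put $v=V^*-\min V^*$, and $g(z)=V^*(s)-Q^*(z)\ge0$ for $z=(s,a)$. Equation (2) gives $v(s)\le1+g(z)+\beta P_zv$. Taking $a=\pi^*(s)$ shows that $0\le v\le h$. Therefore

$$
v(s)^2-\beta(P_zv)^2\le v(s)^2-(\beta P_zv)^2\le2h(1+g(z)).
$$

Let $\kappa=\epsilon/(4Hh)$ and $B=\epsilon-\kappa v^2$, so that $0\le B\le\epsilon$. Then

$$
\begin{aligned}
\Gamma(z)&:=\beta P_zB+\beta\kappa\,\mathrm{Var}_z(v)+\gamma R\epsilon=\gamma\epsilon-\beta\kappa(P_zv)^2\\
&\le\min\{\epsilon,\ B(s)+g(z)\}-\frac{\epsilon}{2H}.
\end{aligned} \tag{6}
$$

The two functions $f^\pm=\pm V^*+B$ are 2-Lipschitz functions of $v$. So $\mathrm{sp}(f^\pm)\le2h$ and $\mathrm{Var}_z(f^\pm)\le4\mathrm{Var}_z(v)$. Apply Lemma 1 to both with $\theta=\kappa/4$. By (3), $\alpha L/\theta\le\epsilon/(8H)$.

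Let $\bar Q_t$ be the average table, and let $\bar V_t$ be obtained from it by line 1 of the run in question. We show by induction that $|\bar V_t-V^*|\le B$. Suppose this holds before time $t$. Then $\pm\bar V_u\le f^\pm$ and $|\min\bar V_u-\min V^*|\le\epsilon$ for $u<t$.

Average (5) over the agents, and use $\|V_u^{(i)}-\bar V_u\|\le D_u$. Lemma 1 and (6) give

$$
|\bar Q_t(z)-Q^*(z)|\le(1-w_0)\Gamma(z)+\frac{\epsilon}{4H}\le\min\{\epsilon,\ B(s)+g(z)\},
$$

where we used $\Gamma\ge0$. Hence $\bar Q_t(s,a)\le V^*(s)+B(s)$ for every $a$, and $\bar Q_t(s,\pi^*(s))\ge V^*(s)-B(s)$. This closes the induction for both runs. Finally, $\|Q_t^{(i)}-Q^*\|\le\epsilon+D_t\le2\epsilon$. □

Let $\mathrm{hit}(z',z)$ be the mean of $\min\{t\ge1:z_t=z\}$ given $z_0=z'$, and let $t_{\rm hit}$ be its maximum. The *cost* of a word $x_1\cdots x_n$ over $\mathcal Z$ is $t_{\rm hit}+\sum_{j<n}\mathrm{hit}(x_j,x_{j+1})$.

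**Lemma 3.** *(a) For every $z$,*

$$
\mathrm{hit}(z,z)\le\frac1\mu,\qquad\sum_{s'}P_z(s')\,\mathrm{hit}\big((s',\pi^*(s')),z\big)\le\frac2\mu,\qquad t_{\rm hit}\le\frac{1+2q\,t_{\rm mix}}\mu .
$$

*(b) A fixed word of cost $m$ is a subsequence of $z_{t_0}\cdots z_{t_0+\ell-1}$ with probability at least $1-e^{-L}$, provided $\ell\ge2m+2t_{\rm hit}L$.*

*Proof.* (a) The first bound is Kac's return-time formula. Let $\mathrm{hit}_0(s',z)$ be the mean of $\min\{t\ge0:z_t=z\}$ given $s_0=s'$. Then $\mathrm{hit}(z',z)=1+P_{z'}\mathrm{hit}_0(\cdot,z)$.

From $(s',a')$, the state returns to $s'$ in mean time at most $1/\mu$. So $\mathrm{hit}((s',a'),z)\le1/\mu+\mathrm{hit}_0(s',z)$. Averaging over $s'\sim P_z$ gives the second bound.

Let $K$ and $\nu$ be the kernel and stationary law of the state chain, and let $T_s$ be the hitting time of $s$. The fundamental matrix identity [18, Chapter 2] states that

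$$
\nu(s)\,\mathbb E_{s'}T_s=\sum_{t\ge0}\big(K^t(s,s)-K^t(s',s)\big).
$$

The terms are at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$, and $\nu(s)\ge\mu/q$. So $\mathbb E_{s'}T_s\le2q\,t_{\rm mix}/\mu$. For $z=(s,a)$ we have $\mathrm{hit}_0(s',z)=\mathbb E_{s'}T_s+\mathrm{hit}_0(s,z)$ and $1+\mathrm{hit}_0(s,z)\le\mathrm{hit}(z,z)$. The third bound follows.

(b) We use Khas'minskii's argument [19]. Let $\sigma$ be the first positive hitting time of $z$, and let $\theta=1/(2t_{\rm hit})$. Since $e^{\theta\sigma}\le1+\theta\sum_{0\le j<\sigma}e^{\theta(\sigma-j)}$, the Markov property gives

$$
\mathbb E_{z'}e^{\theta\sigma}\le1+\theta\,\mathrm{hit}(z',z)\max_x\mathbb E_xe^{\theta\sigma}.
$$

The same holds for truncations of $\sigma$, so the maximum is at most 2. Thus $\mathbb E_{z'}e^{\theta\sigma}\le e^{2\theta\,\mathrm{hit}(z',z)}$. By the strong Markov property, the time $\Sigma$ needed to see the letters in order satisfies $\mathbb Ee^{\theta\Sigma}\le e^{2\theta m}$. Markov's inequality finishes the proof. □

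For a function $f$ on $\mathcal Z$, abbreviate $f(s)=f(s,\pi^*(s))$.

**Lemma 4** (Forgetting)**.** *Let $f_{t_0}\equiv1$, and at time $t$ update only the entry*

$$
f_{t+1}(z_t)=(1-\alpha)f_t(z_t)+\alpha\beta f_t(s_{t+1}).
$$

*Let $\ell=\lceil64h/(\alpha\mu)+10t_{\rm hit}L\rceil$ and $t_0+\ell\le T$. Then $\|f_{t_0+\ell}\|\le3/4$ with probability at least $1-9|\mathcal Z|Te^{-L}$.*

*Proof.* Define $F_t\in[0,1]^{\mathcal Z}$ by the same recursion, with $P_{z_t}F_t$ in place of $f_t(s_{t+1})$. Let $\phi(x)=\frac14+x-\frac{x^2}8$. On $[0,1]$ it is concave and 1-Lipschitz, and

$$
P_z\phi(F)+\tfrac18\mathrm{Var}_z(\phi(F))\le\phi(P_zF),\qquad\beta\phi(x)\le\phi(\beta x)-\tfrac1{4h},\qquad1=\phi(1)-\tfrac18 .
$$

Apply Lemma 1 to $\phi(F_t)$ with $\theta=1/8$. If $f_u\le\phi(F_u)$ for $u<t$, then

$$
f_t(z)\le w_0\phi(1)+\sum_kw_k\phi(\beta P_zF_{u_k})-\frac1{8h}+8\alpha L\le\phi(F_t(z)),
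$$

by Jensen's inequality and (3). Hence $f_t\le F_t+1/4$. It remains to show that $F_{t_0+\ell}\le1/2$.

Fix $z$. Independently of the trajectory, let $x_0=z$ and $x_{j+1}=(s',\pi^*(s'))$ with $s'\sim P_{x_j}$. Let $n_0,n_1,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/\alpha$. Write $\mathbb E'$ and $\mathbb P'$ for this extra randomness. Consider the words

$$
\omega_k=x_{k-1}^{\,n_{k-1}}\cdots x_1^{\,n_1}x_0^{\,n_0},
$$

where powers denote repetition. Let $K_t$ be the largest $k\ge0$ for which $\omega_k$ is a subsequence of $z_{t_0}\cdots z_{t-1}$.

We claim that $F_t(z)=\mathbb E'\beta^{K_t}$. If $z_t\ne z$, then $K_{t+1}=K_t$. If $z_t=z$, match the last letter of each word with $z_t$. With probability $1-\alpha$ we have $n_0>1$, and the shortened words have the original law. Otherwise they are the words generated from $x_1$, with the index lowered by one. This is the recursion defining $F_t$, so the claim holds.

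Take $k=\lceil3h\rceil$, so that $\beta^k\le1/8$. By Lemma 3(a), the mean cost of $\omega_k$ is at most $M=t_{\rm hit}+8h/(\alpha\mu)$. The cost exceeds $4M$ with $\mathbb P'$-probability at most $1/4$.

By Lemma 3(b), $\mathbb P'(\text{cost}\le4M,\ K_{t_0+\ell}<k)$ has mean at most $e^{-L}$ over the trajectory. It is therefore at most $1/8$, except with probability $8e^{-L}$. In that case $F_{t_0+\ell}(z)\le\frac18+\frac14+\frac18=\frac12$. Take a union bound over $z$. □

*Proof of Theorem 1.* By monotonicity and Lemma 2, the run from zero satisfies $Q_T^{(i)}\le Q^*+2\epsilon$.

For the other direction, subtract the fixed-policy run started at zero from the one started at $Q^*$. Let $e_t(z)\ge0$ be the largest difference over agents. Then

$$
e_{t+1}(z_t)\le(1-\alpha)e_t(z_t)+\alpha\beta e_t(s_{t+1})+\alpha\gamma R\|e_t\|,
$$

and the other entries do not increase. In particular, $\|e_t\|$ is nonincreasing. Since $\beta(1-h/H)+\gamma R=1-h/H$, induction gives

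$$
e_t\le\|e_{t_0}\|\Big(1-\frac hH+\frac hHf_t\Big),\qquad t\ge t_0 .
$$

By Lemma 4, each epoch of length $\ell$ multiplies $\|e_t\|$ by at most $1-h/(4H)$. By (3), (4) and Lemma 3(a), at least $(4H/h)\log(H/\epsilon)$ epochs fit in $T$ steps. So $\|e_T\|\le\epsilon$, and Lemma 2 gives $Q_T^{(i)}\ge Q^*-3\epsilon$. The total failure probability is at most $12|\mathcal Z|T^2e^{-L}=\delta$.

For arbitrary initial tables, let $e_t(z)$ be the largest absolute difference from the ordinary run started at $Q^*$. Then $e_{t+1}(z_t)\le(1-\alpha)e_t(z_t)+\alpha\gamma\|e_t\|$. By Lemma 3, an epoch of length $O(1/(\alpha\mu)+t_{\rm hit}L)$ visits every pair $\lceil1/\alpha\rceil$ times, except with probability $|\mathcal Z|e^{-L}$. Such an epoch multiplies $\|e_t\|$ by at most $1-1/(2H)$. Hence $\lceil2H\log(H/\epsilon)\rceil$ epochs suffice. □

## 4. LOWER BOUND FOR ALL STEP SIZES

This section shows that every term of (1) is necessary.

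**Theorem 2** (Lower Bound)**.** *There is a universal constant $c>0$ with the following property. Let $\gamma\ge1/2$, $R\le1/2$, $t_{\rm mix}\ge2$, $\tau\ge0$ and $0<q\le1$. Let $N$ be even, and let*

$$
0<\epsilon\le cH,\qquad0<\mu\le c\min\{\epsilon/H^3,\ q/h\}.
$$

*Let $\alpha_0,\dots,\alpha_{T-1}\in[0,1]$ be deterministic. Suppose Algorithm 1, started at zero, satisfies $\mathbb E\max_i\|Q_T^{(i)}-Q^*\|\le\epsilon$ on every $N$-agent instance obeying Assumptions 1 and 2. Then $T\ge cT^\star$.*

Theorem 1 with $\delta=\epsilon/H$ gives expected error at most $4\epsilon$, and $|\mathcal Z|\le1/\mu$. In this regime, optimally tuned MARQ therefore has sample complexity $\tilde\Theta(T^\star)$. Raising $R$ divides the sampling cost by $H/h$ and multiplies the mixing cost by the same factor.

The first term comes from overestimation at tied actions, as in [6]. The same effect underlies the federated lower bound of [12]. To cover arbitrary step sizes, we test the difference of two tied entries against a bounded martingale.

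*Proof.* Below, $C$, $c'$ and the constants in $O(\cdot)$ are universal and may change from line to line. The constant $c$ is chosen last.

In all instances, agent 1 chooses the action and the other agents have one action each. Except in Step 3, all agents have the same reward and $G=J$, so their tables coincide.

In Steps 1–3, each state has $\lceil1/q\rceil+3$ actions, of which at most three are *marked*. Unmarked actions have reward zero and share the remaining behavior probability equally. Each then has probability in $[q/16,q]$. Since $\mu\le cq/h$, these instances meet the probability bounds of Assumption 2.

**Step 1: the step sizes have a large sum.** Put $m_t=\mu\alpha_t$. The *mass* of a set of times is the sum of its $m_t$.

Take one state and one marked action, with probability $\mu$ and reward 1. Its entry is nondecreasing and is always the largest. Its expected error at time $T$ is $H\Pi$, where

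$$
\Pi:=\prod_{t<T}(1-m_t/H)\le\epsilon/H. \tag{7}
$$

For small $c$, the total mass is therefore at least $4H$. Working backward from $T$, cut a final interval $[t_1,T)$ into consecutive blocks $B_0,\dots,B_n$, each of mass in $[1,2]$, with $n=\lceil H\rceil$. This interval has mass at most $4H$. The set $W=B_0\cup\dots\cup B_{n-1}$ has mass at least $H$.

**Step 2: the sampling term.** Put $\theta_t=\min\{1,\sqrt{h\alpha_t}\}$. We will prove that

$$
\sum_{t\in W}m_t\theta_t\le C\epsilon. \tag{8}
$$

Given (8), the times in $W$ with $\theta_t\le2C\epsilon/H<1$ have mass at least $H/2$. At these times, $\alpha_t\le4C^2\epsilon^2/(H^2h)$. Hence $T\ge c'H^3h/(\mu\epsilon^2)$.

*The instance.* There are two states, 0 and 1. Let $p=1-\beta=1/h\le3/4$.

- At state 0, every action has reward 0 and leads to state 1 with probability $p$. Two actions, labeled $\pm1$, are marked. Each has behavior probability $\mu/(1-p)$.
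- At state 1, one action is marked. It has probability $\mu h$ and reward 1, and it stays at state 1. The other actions stay with probability $(p-\mu h)/(1-\mu h)$.

Start from the stationary law. The states are then independent Bernoulli$(p)$ variables, and the chain $(z_t)$ mixes in two steps. Each marked pair has probability $\mu$. Put $\omega=(1+\beta)p\le1$. Equation (2) gives $V^*(0)=H\beta/(1+\beta)$ and $V^*(1)-V^*(0)=1/\omega$. All marked actions are optimal.

Restrict the maxima in line 1 to marked actions. This can only lower the iterates. Call the resulting marked entries $Y_t^\pm$ at state 0 and $X_t$ at state 1. Put

$$
\bar Y=\frac{Y^++Y^-}2,\qquad\Delta=\frac{Y^+-Y^-}2,\qquad M=\bar Y+|\Delta|,\qquad g=X-M .
$$

By induction, $g_t\ge0$. Indeed, the target at state 0 is $y_t=\gamma M_t+\beta g_ts_{t+1}\le X_t$, and the marked target at state 1 is $1+\beta X_t+\gamma RM_t\ge M_t$.

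We need a decorrelation estimate. Let $F_t$ be determined by the history up to $s_t$, with $F_0$ constant and $|F_t|\le\bar F$. Suppose $F_t=F_{t-1}$ unless $z_{t-1}$ is marked. Then, for every marked pair $z=(s,a)$,

$$
\mathbb E[\mathbf 1\{z_t=z\}F_t]=\mu\big(\mathbb EF_t+O(\mu h\bar F)\big). \tag{9}
$$

To see this, write the left side as $\mu\,\mathbb E[\mathbf 1\{s_t=s\}F_t]/\mathbb P(s_t=s)$. Now $s_t$ is independent of $F_{t-1}$, while $\mathbb P(F_t\ne F_{t-1})\le3\mu$ and $\mathbb P(s_t=s)\ge1/(4h)$.

*The bias.* Put $b_t=\mathbb E|\Delta_t|$ and $\eta=\mu H^2\le c\epsilon/H$. Let $v_t=(\mathbb E\bar Y_t-V^*(0),\ \mathbb EX_t-V^*(1))^\top$. By (9),

$$
v_{t+1}=A_tv_t+m_tb_t\begin{pmatrix}\gamma-\beta p\\ \gamma R\end{pmatrix}+O(m_t\eta),\qquad
A_t=\Big(1-\frac{m_t}H\Big)I+m_t\begin{pmatrix}-\beta p&\beta p\\ \gamma R&-\gamma R\end{pmatrix}. \tag{10}
$$

Each $A_t$ is nonnegative with row sums $1-m_t/H$, and $\gamma-\beta p\ge1/4$. The top left entry of a product of these matrices equals

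$$
\frac{\gamma R\prod_u(1-m_u/H)+\beta p\prod_u(1-\omega m_u)}{\gamma R+\beta p}.
$$

For a product over a subinterval of $[t_1,T)$, this is at least $c'$. Indeed, if $\gamma R\ge1/H$, the first product has weight at least $1/3$. Otherwise $\omega\le4/H$, and both products are at least $c'$. Since $\omega\ge1/H$, including an earlier time $u$ multiplies the entry by at least $1-\omega m_u$.

The first coordinate of $v_T$ is at most $\epsilon$ by hypothesis. In absolute value, the initial condition contributes at most $H\Pi\le\epsilon$, and the error terms contribute $O(H\eta)$. Therefore

$$
\sum_{t<T}m_tb_t\prod_{t<u<t_1}(1-\omega m_u)\le C\epsilon, \tag{11}
$$

where empty products equal one.

*The gap.* Let $D_t=1/\omega-\mathbb E(X_t-\bar Y_t)$. Subtracting the rows of (10) gives

$$
D_{t+1}=(1-\omega m_t)D_t+m_t(\beta^2b_t+O(\eta)).
$$

By (7) and (11), $|D_{t_1}|\le C\epsilon$. Take absolute values in the recursion and sum over $W$ to get $\sum_W\omega m_t|D_t|\le C\epsilon$. Since $\omega\mathbb Eg_t=1-\omega D_t-\omega b_t$, it follows that

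$$
\sum_{t\in W}m_t\,|\omega\mathbb Eg_t-1|\le C\epsilon. \tag{12}
$$

A marked update at state 0 gives $g_{t+1}\le g_t+\alpha_t$. One at state 1 gives $g_{t+1}\le(1-\alpha_tp)g_t+\alpha_t$. Squaring and using (9),

$$
\mathbb Eg_{t+1}^2\le\mathbb Eg_t^2+m_t\big(6\mathbb Eg_t+C-p\mathbb Eg_t^2\big)\le(1-m_tp/2)\,\mathbb Eg_t^2+Chm_t .
$$

Thus $\mathbb Eg_t^2\le Ch^2$ for all $t$.

*The test martingale.* Let $\sigma_t=\pm1$ if the marked action $\pm1$ is taken at state 0 at time $t$, and let $\sigma_t=0$ otherwise. Fix $j<n$. For $t\in B_j$, the martingale differences $\theta_t\sigma_t(s_{t+1}-p)$ are bounded by 1. Their total variance is at most $\sum_{B_j}2m_t\le4$.

Let $\chi_t$ indicate that their partial sums before time $t$ have all stayed in $[-K,K]$. Put

$$
\psi=\sum_{t\in B_j}\chi_t\theta_t\sigma_t(s_{t+1}-p),\qquad\text{so that }|\psi|\le K+1 .
$$

Kolmogorov's inequality gives $\mathbb P(\chi_t=0)\le4/K^2$. By Cauchy–Schwarz and the second moment bound, a large universal $K$ ensures

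$$
\omega\mathbb E[\chi_tg_t]\ge\omega\mathbb Eg_t-\tfrac14. \tag{13}
$$

Unrolling the update of $\Delta$ gives

$$
\Delta_u=\sum_{t<u}w_{t,u}\frac{\alpha_t}2\sigma_t(y_t-\bar Y_t),\qquad w_{t,u}=\prod_{t<k<u}\Big(1-\frac{\alpha_k|\sigma_k|}2\Big).
$$

Condition on all states and on which steps are marked. The nonzero $\sigma_t$ are then independent fair signs, and $\chi_t$ and $y_t-\bar Y_t$ depend only on earlier signs. So all cross terms vanish, and for $u\in B_{j+1}$,

$$
\mathbb E[\Delta_u\psi]=\sum_{t\in B_j}\frac{\alpha_t\theta_t}2\,\mathbb E\big[w_{t,u}\chi_t|\sigma_t|(s_{t+1}-p)(y_t-\bar Y_t)\big].
$$

The factors of $w_{t,u}$ with $k\ge t+2$ are independent of one another and of the rest of the integrand. Their product has mean $\bar w_{t,u}=\prod_k(1-m_k)\in[e^{-8},1]$. The factor with $k=t+1$, if present, differs from 1 with conditional probability at most $8\mu$.

Averaging over $s_{t+1}$ and applying (9) to $\chi_tg_t$ shows that the summand equals

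$$
m_t\theta_t\bar w_{t,u}\big(\beta^2p\,\mathbb E[\chi_tg_t]+O(\mu H)\big).
$$

Here $\beta^2p/\omega\in[1/20,1]$ and $\mu H\le c$. Using (13),

$$
(K+1)b_u\ge\mathbb E[\Delta_u\psi]\ge c'\sum_{t\in B_j}m_t\theta_t-\sum_{t\in B_j}m_t|\omega\mathbb Eg_t-1| .
$$

The smallest $b_u$ on $B_{j+1}$ is at most $\sum_{u\in B_{j+1}}m_ub_u$. Summing over $j$ and using (11) and (12) proves (8).

**Step 3: the network term.** If $\tau<1$, this term is dominated by the sampling term. So let $\tau\ge1$, $\lambda=\tau/(1+\tau)$ and $G=\lambda I+(1-\lambda)J$. Then $\sum_kd(G^k)=\tau$.

Give half of the agents the type $\varsigma_i=1$ and the rest $\varsigma_i=-1$. There is one state, with three marked actions. Action 0 has probability $\mu$ and reward $1/2$. Each action $j=\pm1$ has probability $q/4$ and gives agent $i$ the reward $(1+j\varsigma_i)/2$. All three have optimal value $H/2$.

Lower the iterates by replacing agent $i$'s maximum with its entry $\varsigma_i$ when action 0 is updated, and with its entry 0 otherwise. This run is linear, and the actions are independent over time. The means of agent $i$'s entries $0$ and $j$ have the forms $H/2+e_t$ and $H/2+x_t+j\varsigma_i\rho_t$. With $\Lambda=q/(4\mu)\ge1$ and $\tilde m_t=\Lambda m_t\le1/4$,

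$$
\begin{aligned}
\rho_{t+1}&=\lambda\big((1-\tilde m_t)\rho_t+\tilde m_t/2\big),&\rho_0&=0,\\
x_{t+1}&=(1-\tilde m_t)x_t+\gamma\tilde m_te_t,&x_0&=-H/2,\\
e_{t+1}&=(1-m_t)e_t+\gamma m_t(x_t+\rho_t),&e_0&=-H/2 .
\end{aligned}
$$

The potential $\Phi=e+x/\Lambda$ satisfies $\Phi_{t+1}=\Phi_t-m_t(x_t+e_t)/H+\gamma m_t\rho_t$. Split $(x,e)$ into the response to the initial condition and the response to $\rho$.

The first response is nonpositive, and its potential shrinks by at least the factor $1-m_t/H$ at step $t$. It therefore contributes at least $-H\Pi\ge-\epsilon$ to $e_T$.

The second response satisfies $0\le x_t\le e_t$, because

$$
e_{t+1}-x_{t+1}\ge(1-\tilde m_t-\gamma m_t)(e_t-x_t)+(\tilde m_t-m_t)e_t/H .
$$

For this response, $e_t\ge\Phi_t/2$ and $\Phi_{t+1}\ge(1-2m_t/H)\Phi_t+\gamma m_t\rho_t$. Since the two responses sum to $e_T\le\epsilon$,

$$
\sum_{t\in W}m_t\rho_t\le C\epsilon. \tag{14}
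$$

Cut $W$ into $n'\le T/\tau+1$ intervals of at most $\lceil\tau\rceil$ steps. Let $S_t$ be the sum of $\tilde m_u$ over earlier times $u$ in the interval containing $t$. Since $\lambda^\tau\ge1/3$,

$$
\rho_t\ge\tfrac16\big(1-\exp(-S_t)\big)\ge c'\min\{1,S_t\}.
$$

Also $\tilde m_t\le\theta_t$. So (8) and (14) give

$$
\sum_{t\in W}\tilde m_t\min\{1,S_t+\tilde m_t\}\le C\Lambda\epsilon .
$$

An interval on which $\tilde m_t$ sums to $A$ contributes at least $\int_0^A\min\{1,s\}\,ds\ge\zeta A-\zeta^2/2$, for every $\zeta\in(0,1]$. Hence $\zeta\Lambda H-n'\zeta^2/2\le C\Lambda\epsilon$. Taking $\zeta=2C\epsilon/H$ yields $n'\ge\Lambda H^2/(2C\epsilon)\ge2$. Therefore $T\ge\tau n'/2\ge c'q\tau H^2/(\mu\epsilon)$.

**Step 4: the mixing term.** Take two states and $\lceil1/q\rceil$ identical actions, chosen uniformly, all with reward 1. Then $Q^*\equiv H$. Let $\nu=\mu\lceil1/q\rceil\le2\mu/q$. With probability $2/t_{\rm mix}$ the next state is a fresh Bernoulli$(\nu)$ variable, and otherwise the state is unchanged. Assumption 2 holds. Start at state 0.

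Suppose all entries are at most $M$ when a stay in one state begins. The other state's value remains at most $M$ during this stay. Since $1+\beta(M+h)+\gamma RM\le M+h$, all entries remain at most $M+h$.

Thus $Q_T(1,a)$ is at most $2h$ times the number of arrivals at state 1. That number has mean at most $2T\nu/t_{\rm mix}$. Consequently

$$
\frac H2\le\mathbb EQ_T(1,a)\le\frac{8hT\mu}{q\,t_{\rm mix}} .
$$

This gives the third term. Steps 2–4 together prove the theorem. □

## 5. CONCLUSION

We proved the bound (1) for MARQ, up to logarithmic factors, and showed that tuning its step sizes cannot improve it. The lower bound is a worst case over MDPs and networks. It assumes zero initialization, polynomially small $\mu$, and step sizes that depend only on time. It does not limit other algorithms, as Corollary 1 shows. We leave open the sharp rates for step sizes that depend on visit counts, and for KL and Wasserstein uncertainty sets.
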